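# Analyzing Active Exploration in Networks via Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

How many nodes does an agent select when it gathers information in a network that it sees only locally? Singla, Horvitz, Kohli, White and Krause (2015) bound this number for their algorithm NetExp, using the maximum degree and the connected domination number. We give a short, self-contained proof of their main theorem, with its exact constants. We set aside a few exploration rounds and sort the others by their gain. One counting inequality then bounds the cost of exploration, however it is interleaved with exploitation. The same count gives the companion bound on expected cost for one-hop visibility.

## 1 Introduction

Greedy covering is easy to analyze when the whole instance is visible, since every step competes with every member of an optimal solution. An agent that grows a connected set inside an unknown network loses this advantage. The useful nodes may be out of sight, and a poor step may be followed by an excellent one. *Can the classical counting analysis survive when gains arrive in no particular order?*

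**Information gathering.** In the model of Singla et al. (2015), the agent must bring a monotone submodular utility close to a quota. Their algorithm NetExp tosses a coin in each round to decide whether to enlarge its view or increase its utility. Their main result, Theorem 1, bounds the expected number of selected nodes on an arbitrary network.

**The existing proof.** Their proof adapts the charging argument of Guha and Khuller (1998). It partitions the network into stars around an optimal dominating set. It then follows each star through the execution and sums the charges that the star receives.

### 1.1 Overview of our approach

Fix a minimum connected dominating set, of size $\gamma$. Fewer than $\gamma$ rounds bring one of its nodes into sight for the first time, and we set these aside. Define the *level* of an exploration round as its greedy score, rounded up. The argument rests on one observation:

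> The remaining exploration rounds of level at most $r$ uncover at most $2\gamma r$ nodes altogether.

A round of level $r$ uncovers at least $r$ nodes for each node it selects, so sorting by level gives a logarithmic bound. Our contributions are:

- A proof of the main theorem in which this count replaces the star partition and the charge sums of the individual stars. Interleaving requires no adaptation, and no outside result is invoked.
- A derivation of the stated constant $2+2\ln\Delta$, where the charging calculation gives a harmonic number in place of $\ln\Delta$.
- A short proof of the one-hop bound from the same count, replacing the appeal to the analysis of Borgs et al. (2012).

## 2 Related Work

**Domination with local knowledge.** Guha and Khuller (1998) grow a connected dominating set by one or two nodes at a time and prove the ratio $2+2H_\Delta$, where $H_m=\sum_{i\le m}1/i$. We keep two of their ideas: paying separately for the first contact with an optimal node, and comparing the greedy choice with a short path to that node. Borgs et al. (2012) replace look-ahead by a random neighbor. The idea that this neighbor may reveal an optimal node is theirs. Khuller and Yang (2016) obtain better ratios with selection rules different from those of NetExp.

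**Greedy covering.** Grouping greedy steps by their gain goes back to Lovász (1975), and spreading the cost of a step over the elements it covers is standard (Chvátal 1979). In that setting the gains decrease over time. Our point is that a count of Lovász's kind survives under local visibility, where they do not. For exploitation we reproduce the usual argument of Nemhauser, Wolsey and Fisher (1978).

**The original analysis of NetExp.** Singla et al. (2015) bound a sum $\sum_j (u_{j-1}-u_j)/u_{j-1}$ by $\ln\Delta$, where $u_j$ counts the undominated nodes of a star. For the sequence $\Delta-2,\dots,1,0$, this sum is $H_{\Delta-2}$, which exceeds $\ln\Delta$ when $\Delta\ge4$. Their constant therefore needs a further argument, which we obtain by rounding scores up to integer levels. We also account for the initial node and for rounding the number of exploitation steps.

## 3 Problem Statement

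**The network.** Let $G=(V,E)$ be a finite connected graph with at least two nodes and maximum degree $\Delta$. A set $D$ is *dominating* if every node outside $D$ has a neighbor in $D$. Let $\gamma=\gamma_G^c$ be the smallest size of a connected dominating set.

**The task.** We are given an initial node $v^o$, a non-negative monotone submodular function $f:2^V\to\mathbb R$, a quota $0<Q\le f(V)$, and a tolerance $\beta\in(0,1)$. We seek a small connected set $S\ni v^o$ with $f(S)\ge(1-\beta)Q$. The benchmark $\mathrm{VOpt}$ is a smallest set of value at least $Q$, subject to no other constraint. Write $k=|\mathrm{VOpt}|$.

**Local visibility.** Given the selected set $S$, a node is *exposed* if its distance from $S$ is one, and *hidden* if that distance is at least two. A node is *uncovered* when it ceases to be hidden. Since $S$ only grows, no node becomes hidden again.

The algorithm sees the neighborhoods of nodes within distance $l_{deg}$ of $S$, and the marginal utilities of nodes within distance $l_{val}$. Throughout, $l_{val}=1$ and $l_{deg}\in\{1,2\}$.

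## 4 The Algorithm NetExp

**Chains.** A *chain* of length one is an exposed node. A chain of length two is an exposed node followed by one of its hidden neighbors. The *exposure* $e(\Pi)$ of a chain $\Pi$ is the number of hidden nodes outside $\Pi$ that have a neighbor in $\Pi$. In the notation of Singla et al., this is $|\widetilde{\mathcal N}(S\cup\Pi,1)\setminus\widetilde{\mathcal N}(S,1)|$.

**Interleaving the two actions.** Fix $\epsilon\in(0,1)$. NetExp starts from $S=\{v^o\}$ and performs rounds while $f(S)<(1-\beta)Q$. If some node is hidden, a fresh coin chooses Explore with probability $\epsilon$ and Exploit otherwise. If no node is hidden, the action is Exploit.

- **Explore.** Add a chain $\Pi$ of length at most $l_{deg}$ that maximizes the score $e(\Pi)/|\Pi|$. If $l_{deg}=1$, also add one of the nodes just uncovered, chosen uniformly at random.
- **Exploit.** Add an exposed node $v$ that maximizes $f(S\cup\{v\})-f(S)$.

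Ties are broken arbitrarily. Both actions respect the visibility constraints and keep $S$ connected. Each round adds a node and $f(V)\ge Q$, so the algorithm stops within $|V|$ rounds with utility at least $(1-\beta)Q$. Only the size of $S$ remains to be bounded.

## 5 Performance Analysis

We begin with the main theorem. The proofs are in the appendices.

**Theorem 1.** *For $l_{deg}=2$ and $l_{val}=1$, NetExp returns a connected set $S\ni v^o$ with $f(S)\ge(1-\beta)Q$ and*
$$
\mathbb E|S|\le\frac1\epsilon\,(2+2\ln\Delta)\,\gamma+k\ln\frac1\beta .
$$

This implies Theorem 1 of Singla et al., whose second term has an extra factor $1/(1-\epsilon)$. They remark in their proof that a tighter analysis is possible at that point.

With one-hop visibility, only the additive constant changes.

**Theorem 2.** *For $l_{deg}=l_{val}=1$, NetExp returns a connected set $S\ni v^o$ with $f(S)\ge(1-\beta)Q$ and*
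$$
\mathbb E|S|\le\frac1\epsilon\,(4+2\ln\Delta)\,\gamma+k\ln\frac1\beta .
$$

Singla et al. state their corresponding expectation bound as holding with probability at least $1-e^{-\gamma}$. Here the expectation is over all random choices, with no exceptional event. We do not claim a tail bound.

## 6 Conclusions and Future Work

Once fewer than $\gamma$ rounds are set aside, local exploration can be counted in the same way as ordinary greedy covering. The count is unaffected by what happens between exploration rounds, as long as the selected set grows. It may therefore be useful for other policies that mix exploration with a second objective. We have not addressed the separate results of Singla et al. on lower bounds and preferential attachment networks.

## A Proof of Theorem 1

We first record the sorting step.

**Lemma.** *Let $K$ and $r_1,\dots,r_N$ be positive integers. Suppose that, for every positive integer $r$, at most $Kr$ indices $j$ have $r_j\le r$. Then $\sum_j1/r_j\le K\ln(1+2N/K)$.*

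*Proof.* Sort the $r_j$ in increasing order. Then $j\le Kr_j$, so $r_j\ge\lceil j/K\rceil$. Hence the sum is at most $K\,F(N/K)$, where $F(x)=\int_0^x dt/\lceil t\rceil$ interpolates the harmonic numbers linearly. Convexity of $1/t$ gives $H_m\le\int_{1/2}^{m+1/2}dt/t=\ln(1+2m)$. Since $\ln(1+2x)$ is concave, $F(x)\le\ln(1+2x)$ between the integers as well. ∎

Fix a connected dominating set $D$ of size $\gamma$. Some node of $D$ equals or is adjacent to $v^o$, and so is never hidden. *Every hidden node has a neighbor in $D$.* For a node outside $D$ this is domination. For a hidden node in $D$ it holds because $D$ is connected and contains another node.

**Analyzing the Explore actions.** Fix any execution, and let $X$ be the number of nodes selected by Explore. Call a node *near* if it is within distance two of $S$. One node of $D$ is near from the start, so at most $\gamma-1$ Explore rounds make a new node of $D$ near. These rounds select at most $2\gamma-2$ nodes. Call the other Explore rounds *routine*.

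If a round selects a chain of length $l$ and exposure $e$, its *level* is $r=\lceil e/l\rceil$. The level is positive, because in a connected graph with a hidden node some exposed node has a hidden neighbor. The round uncovers the $e$ nodes counted by the exposure and the $l-1$ hidden nodes of the chain, and
$$
e+l-1\ge lr .
$$
Give each of these nodes the level $r$. The reciprocals of their levels then sum to at least $l$. Thus, if $r_1,\dots,r_N$ are the levels of all nodes uncovered in routine rounds,
$$
X\le 2\gamma-2+\sum_{j=1}^N\frac1{r_j}.
$$

**Claim.** *For each $z\in D$ and each positive integer $r$, the routine rounds of level at most $r$ uncover at most $\min(2r,\Delta-1)$ neighbors of $z$ in total.*

*Proof.* Consider the first such round that uncovers a neighbor of $z$, if there is one. All the neighbors to be counted are hidden at its start, so it suffices to bound the number $w$ of hidden neighbors of $z$ at that moment.

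The node $z$ is near after the round. As the round is routine, $z$ was near before it. Also $z\notin S$, since $z$ has a hidden neighbor. A shortest path from $S$ to $z$ therefore gives a chain of length at most two, ending at $z$, with exposure at least $w$. The greedy choice gives $w/2\le r$. The predecessor of $z$ on this path is not hidden, so $w\le\Delta-1$. ∎

Sum the Claim over $z\in D$. Since every hidden node has a neighbor in $D$, at most $2\gamma r$ of the $r_j$ are at most $r$. Taking $r$ large also gives $N\le(\Delta-1)\gamma$. The Lemma with $K=2\gamma$ now yields
$$
X\le2\gamma-2+2\gamma\ln\Delta. \tag{1}
$$

**Analyzing the Exploit actions.** Let $Y$ count the Exploit rounds that start with a hidden node, and let $Z$ count the other Exploit rounds. Then $|S|=1+X+Y+Z$.

Whether round $i$ takes place and starts with a hidden node is determined before its coin is tossed. Let $p$ be the sum of the probabilities of these events over $i\le|V|$. Then $\mathbb EY=(1-\epsilon)p$. Also $\mathbb EX\ge\epsilon p$, since each Explore round selects at least one node. Hence $\mathbb E[X+Y]\le\mathbb EX/\epsilon$.

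When no node is hidden, every unselected node is available. By monotonicity and submodularity,
$$
Q-f(S)\le\sum_{v\in\mathrm{VOpt}\setminus S}\bigl(f(S\cup\{v\})-f(S)\bigr).
$$
So each of the last $Z$ rounds multiplies the deficit $Q-f(S)$ by at most $1-1/k\le e^{-1/k}$. The deficit is always at most $Q$, and it exceeds $\beta Q$ before the final round. If $Z\ge1$, this gives $\beta<e^{-(Z-1)/k}$. In every case $Z\le1+k\ln(1/\beta)$.

Adding these bounds and using $\epsilon\le1$, we obtain
$$
\mathbb E|S|\le\frac{\mathbb EX+2}{\epsilon}+k\ln\frac1\beta. \tag{2}
$$
Substituting (1) into (2) proves Theorem 1. ∎

## B Proof of Theorem 2

The derivation of (2) did not use the value of $l_{deg}$, so it remains to bound $\mathbb EX$. Now call a node *near* if it is within distance one of $S$. Again at most $\gamma-1$ Explore rounds make a new node of $D$ near, and we call the others routine.

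In an Explore round $t$, let the level $\rho_t\ge1$ be the number of nodes uncovered by the greedy choice, and give these nodes the same level. *Mark* those among them that have a neighbor in $D$ which was near at the start of the round. Let $a_t$ be the number of nodes marked.

At the start of a round of level at most $r$, a near node $z$ has at most $\min(r,\Delta-1)$ hidden neighbors. Indeed, either $z\in S$ and it has none, or $z$ has a neighbor in $S$ and is a candidate for the greedy choice. Apply this to the first round of level at most $r$ in which $z$ causes a mark. As in the Claim, $z$ causes at most $\min(r,\Delta-1)$ marks over all rounds of level at most $r$.

Summing over $z\in D$ and applying the Lemma to the marked nodes with $K=\gamma$ gives, in every execution,
$$
\sum_t\frac{a_t}{\rho_t}\le\gamma\ln(2\Delta-1)\le\gamma(1+\ln\Delta).
$$

If the random node of round $t$ is unmarked, it has a neighbor in $D$ that was not near and now becomes near. Conditioned on everything before the draw, the round is therefore routine with probability at most $a_t/\rho_t$. So the expected number of routine rounds is at most $\gamma(1+\ln\Delta)$. Each Explore round selects two nodes, which gives
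$$
\mathbb EX\le2(\gamma-1)+2\gamma(1+\ln\Delta)=(4+2\ln\Delta)\gamma-2 .
$$
Substituting into (2) proves Theorem 2. ∎
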